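# The Paneltron Algorithm: One Direction, Many Mean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isotron of Kalai and Sastry learns a Single Index Model by fitting a new isotonic regression to each batch of data. It never uses the fact that the batches share a mean function. We ask how large the batches must be when they do not. Batch $t$ has $m$ examples with $\mathbb E[y|x]=u_t(w\cdot x)$, where $w$ is common to all batches and $u_t$ is an arbitrary nondecreasing $G$-Lipschitz function. Exhaustive search reaches squared error $O(m^{-2/3})$, as though $w$ were known. The Isotron can stall at error of order $G/\sqrt m$, however many batches it sees.

We give an algorithm with the same cost per update whose average error over $T$ adversarial batches is $O(G^2/T+m^{-2/3}+\sqrt G/m)$, in any dimension. The batch size needed for constant accuracy falls from $G^2$ to $\sqrt G$. The term $\sqrt G/m$ cannot be improved by minimizing a convex loss or by following expected Perceptron-style updates. Moreover, every statistical query algorithm of polynomial complexity needs batches of size $G^{\Omega(1)}$, although constant size suffices statistically.

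## 1 Introduction

Suppose that many small clinics each record measurements $x\in\mathbb R^n$ and a diagnosis $y\in\{0,1\}$ for $m$ patients. The clinics agree on who is sicker, which is determined by a score $w\cdot x$. They differ in whom they see and in how readily they diagnose. Pooling the records can even reverse the sign of $w$, if the sickest patients go to the strictest clinics. Yet no clinic has enough patients to learn $w$ alone. Three problems should be distinguished.

1. **SIM problem.** In a Single Index Model (SIM), all examples satisfy $\mathbb E[y|x]=u(w\cdot x)$ for one *direction* $w$ and one nondecreasing Lipschitz *mean function* $u$.

2. **Idealized panel problem.** Examples arrive in batches of size $m$. Batch $t$ has its own mean function $u_t$, and its labels equal $u_t(w\cdot x)$ exactly.

3. **Panel problem.** Batch $t$ has its own $u_t$, and its labels are random with mean $u_t(w\cdot x)$. We want a direction along which isotonic regression recovers these means.

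Kalai and Sastry [14] solved the first problem with ISOTRON II, which fits each batch from scratch. Their noiseless analysis treats one iteration at a time, so it also solves the second problem, for every $m$. In the third, each fit absorbs some noise, and the resulting bias does not average out over batches. We ask how many examples per batch an efficient algorithm needs.

Our algorithm, the PANELTRON, reaches error $\epsilon$ with batches of size $O(\epsilon^{-3/2}+\sqrt G/\epsilon)$, where $G$ is the Lipschitz constant. ISOTRON II needs batches of size $\Omega(G^2/\epsilon^2)$. Both use $O(G^2/\epsilon)$ batches. We also show that the dependence of the batch size on $G$ is a computational phenomenon.

**Related work.** Later work on SIMs added a Lipschitz constraint to the fit [13] and obtained omniprediction guarantees [12, 4]. These results concern a single distribution. Bias from nuisance parameters that multiply with the data is the incidental parameter problem of Neyman and Scott [17]. Manski [16] and Abrevaya [1] avoid it in monotone panel models by maximizing discontinuous rank criteria. Aliakbarpour et al. [3] show that two examples per task suffice to learn a direction shared by noiseless threshold classifiers. Separate monotone transformations have also been used for each query in ranking [2] and for each labeler in asymptotic statistics [8]. For the panel problem with arbitrary inputs, the best polynomial-time guarantee we know of is the one implicit in [14].

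Comparing neighbors to remove an unknown function is a familiar device [20]. Our division by score gaps follows the inverse-margin weights used against Massart noise [7, 6]. Our statistical query bound uses Daniely's polynomial for parity on typical inputs [9], Sherstov's selectors [19], and the idea of cancelling low-degree moments with noisy labels [10].

### 1.1 Formal results

Let $\mathbb B_n$ be the Euclidean unit ball. Fix $G\ge1$, $m\ge2$ and an unknown $w\in\mathbb B_n$. In round $t$ the learner commits to a vector $w^t$. An adversary who knows $w^t$ and the past then picks $x_1^t,\dots,x_m^t\in\mathbb B_n$ and a nondecreasing $G$-Lipschitz $u_t:\mathbb R\to[0,1]$. Finally, labels $y_i^t\in\{0,1\}$ are drawn independently with means $f_i^t=u_t(w\cdot x_i^t)$. Labels in $[0,1]$ reduce to this case by randomized rounding.

Let $\hat y^t$ be the isotonic regression of the labels on the *scores* $w^t\cdot x_i^t$. The error in round $t$ is
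$$\hat\varepsilon^t=\frac1m\sum_{i=1}^m(\hat y_i^t-f_i^t)^2 .$$

ISOTRON II starts at $0$ and adds $\frac1m\sum_i(y_i^t-\hat y_i^t)x_i^t$ to $w^t$. Lemmas 5 and 8 of [14] carry over to this setting and bound its expected average error by $O(G^2/T+G/\sqrt m)$. The second term is tight.

**Observation 1** *For $n=1$ and even $m$, some adversary forces* ISOTRON II *to have*
$$\liminf_{T\to\infty}\ \frac1T\,\mathbb E\sum_{t=1}^T\hat\varepsilon^t\ge\frac1{10}\min\Big(1,\frac G{\sqrt m}\Big).$$

**Proof:** Let $w=1$. If $w^t\le0$, put half the points at $1/(2G)$ with mean 1 and half at $-1/(2G)$ with mean 0. The error is $1/4$ and $w^t$ grows by $1/(4G)$.

If $w^t>0$, put half the points at each of $\pm1$ and take $u_t\equiv1/2$. The update is $\min(0,Y/(2m))$, where $Y$ is a sum of $m$ random signs. As $\mathbb E|Y|\ge\sqrt{m/2}$, its mean is at most $-1/(6\sqrt m)$.

We always have $w^t\ge-1/2$. So the expected number $N$ of rounds of the first kind satisfies $N/(4G)-(T-N)/(6\sqrt m)\ge-1/2$. Hence $\liminf N/T\ge 2G/(2G+3\sqrt m)$. ■

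Our main result is the following.

**Theorem 1** *For every adversary and every $T$, the* PANELTRON *satisfies*
$$\frac1T\,\mathbb E\sum_{t=1}^T\hat\varepsilon^t\le\frac{288\,G^2}{T}+82\Big(m^{-2/3}+\frac{\sqrt G}{m}\Big).$$
*Each round takes $O(mn+m\log m)$ arithmetic operations.*

The term $m^{-2/3}$ is the classical rate of isotonic regression when $w$ is known. It dominates $\sqrt G/m$ once $m\ge G^{3/2}$.

The term $G^2/T$ is also necessary. For $T\ge4G^2$, let $w\in\mathbb R^T$ have random coordinates $\pm T^{-1/2}$, and split batch $t$ evenly between $\pm e_t$, with means $\frac12+Gw\cdot x$. With probability at least $1/2$ the learner fails to order the two halves correctly, and then $\hat\varepsilon^t\ge G^2/T$.

#### 1.1.1 Batch size theorems

It remains to account for $\sqrt G/m$. Here we make the learner's task easier: the tuples $(x_1,\dots,x_m,u)$ are drawn independently from a fixed *panel distribution*. The error of a direction, or of any rule that maps a labeled batch to a vector $\hat y$, is the expected value of $\frac1m\|\hat y-f\|^2$ on a new batch. Theorem 1 bounds this error for $w^t$ with $t$ uniform in $\{1,\dots,T\}$. Without computational limits, $G$ plays no role.

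**Observation 2** *A direction minimizing the total squared residual of isotonic regression on $T$ batches has expected error at most $8m^{-2/3}+O\big(\sqrt{n\log(mT)/T}\big)$.*

For methods that see the points through their scores, however, $\sqrt G/m$ is the right order.

**Theorem 2** *For $G\ge16$ and every $m$ there is a panel distribution in the plane with the following properties.*

*(a) Given all labels and all first coordinates in a batch, each second coordinate has mean zero.*

*(b) Every rule that uses only the labels and first coordinates has error at least $10^{-3}\min(1,\sqrt G/m)$.*

Consider any update $\sum_i\phi_ix_i$ whose coefficients are functions of the labels and current scores of the batch. The Perceptron, the Isotron and the PANELTRON all have this form. By (a), the expected update at a point of the first axis lies on that axis. So an algorithm that follows expected updates from $0$ never leaves the axis, and (b) applies.

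Likewise, consider any loss that is convex in the vector of scores, such as a pairwise hinge or conditional logistic loss. By (a) and Jensen's inequality, deleting the second weight cannot increase the expected loss. With any positive ridge penalty, the minimizer therefore lies on the first axis.

Our last theorem covers a much wider class of algorithms. A *statistical query* [15] of tolerance $\tau$ names a $[-1,1]$-valued function of an entire labeled batch and receives its expectation to within $\tau$.

**Theorem 3** *For every $C\ge1$ there is a $\delta>0$ such that the following holds for all sufficiently large $G$ and all $m\le G^\delta$. For every algorithm making at most $G^C$ statistical queries of tolerance $G^{-C}$, there are a panel distribution in dimension $n\le G$ and valid answers on which the rule it outputs has expected error at least $1/100$.*

The proof is in the appendix. The PANELTRON can be run with polynomially many statistical queries, by replacing its update with an estimate of the expected update. So, for small constant error, polynomial statistical query algorithms need and can use batches of size $G^{\Theta(1)}$. Exhaustive search needs only constant size.

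### 1.2 Algorithms

For scores $z_1\le\dots\le z_k$, let $M_z$ be the cone of vectors $(u(z_i))_{i\le k}$ with $u$ nondecreasing. Let $\mathrm{PAV}(z,y)$ be the projection of $y$ onto $M_z$, and write $\mathrm{PAV}(y)$ when $z_i=i$. The Pool Adjacent Violators algorithm computes it in $O(k)$ operations, and its entries are averages of entries of $y$ [18].

**Observation 3** *Let $\hat y=\mathrm{PAV}(y)$ for $y\in\{0,1\}^k$, and let $\Lambda_i=\sum_{j\le i}(y_j-\hat y_j)$. Then $\Lambda_i\ge0$, $\Lambda_k=0$ and $\langle y-\hat y,\hat y\rangle=0$. Flipping one label changes each $\Lambda_i$ by at most 1.*

Indeed, the partial sums of $\hat y$ form the greatest convex minorant of those of $y$ [18]. Raising one label raises both sequences of partial sums by amounts in $[0,1]$. The orthogonality holds for projection onto any closed convex cone.

Our second tool is a linear smoothing spline with positive *stiffnesses* $q_1,\dots,q_{k-1}$:
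$$\mathrm{SMOOTH}(z,y,q)=\arg\min_{s\in\mathbb R^k}\ \sum_{i=1}^k(y_i-s_i)^2+\sum_{i=1}^{k-1}q_i\frac{(s_{i+1}-s_i)^2}{z_{i+1}-z_i}.$$
A tie $z_i=z_{i+1}$ imposes $s_i=s_{i+1}$. Solving one tridiagonal system computes the minimizer in $O(k)$ operations.

> **PANELTRON**
>
> Input: $G\ge1$ and batches of size $m$
>
> Let $w^1:=0$ and $k:=\lfloor m/2\rfloor$. For $t:=1,2,\dots$:
>
> 1. Sort batch $t$ by $z_i:=w^t\cdot x_i$, breaking ties without using the labels. Predict $\hat y:=\mathrm{PAV}(z,y)$.
> 2. For $i\le k$ let $y_i':=y_{2i-1}$ and $(x_i'',z_i'',y_i''):=(x_{2i},z_{2i},y_{2i})$. Let
> $$\hat y':=\mathrm{PAV}(y'),\qquad q_i:=m^{1/3}+\sum_{j\le i}(y'_j-\hat y'_j).$$
> 3. Let
> $$g_0:=\sum_{i=1}^m\big(y-\mathrm{SMOOTH}(z,y,\sqrt G\,\mathbf 1)\big)_i\,x_i,\qquad g_1:=\sum_{i=1}^k\big(y''-\mathrm{SMOOTH}(z'',y'',q)\big)_i\,x_i''.$$
> 4. Let $w^{t+1}$ be the point of $G\,\mathbb B_n$ nearest to $w^t+\dfrac{8g_0+g_1}{64m}$.

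The Isotron is biased because its pools are chosen by the labels that they average. In each of our two updates, the averaging weights are independent of the labels being averaged. The update $g_0$ makes progress unless neighbors in the current order have similar means. When they do, the odd labels tell us where the even means violate monotonicity. Stiffening the spline in those places lets $g_1$ make progress.

## 2 Analysis

We begin with one-dimensional isotonic regression. Bounds of the following kind are standard [21, 5]. We include a proof for arbitrary means.

**Lemma 1** *Let $y_1,\dots,y_k\in\{0,1\}$ be independent with any means $f_i$. Let $\xi=y-f$ and $\hat y=\mathrm{PAV}(z,y)$ for fixed $z$. Then*
$$\mathbb E\langle\xi,\hat y\rangle\le4k^{1/3},\qquad \mathbb E\|\hat y-f\|^2\le\mathrm{dist}(f,M_z)^2+8k^{1/3}.$$

**Proof:** Let $\bar f=\mathrm{PAV}(z,f)$. The inequality $\|y-\hat y\|\le\|y-\bar f\|$ gives $\|\hat y-f\|^2\le\|\bar f-f\|^2+2\langle\xi,\hat y-\bar f\rangle$. So the first claim implies the second.

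Adding the optimality conditions of the two projections gives $\|\hat y-\bar f\|^2\le\langle\xi,\hat y-\bar f\rangle$. Hence
$$\langle\xi,\hat y-\bar f\rangle\le2\langle\xi,\hat y-\bar f\rangle-\|\hat y-\bar f\|^2=2\int_0^1\Big[\sum_{i:\bar f_i\le\theta<\hat y_i}\big(\xi_i-|\bar f_i-\theta|\big)+\sum_{i:\hat y_i\le\theta<\bar f_i}\big(-\xi_i-|\bar f_i-\theta|\big)\Big]d\theta .$$
Each sum runs over consecutive indices, starting at the nonrandom place where $\bar f$ crosses $\theta$. One moves left and the other moves right.

Fix $\kappa>0$. In each direction, the indices with $|\bar f_i-\theta|\le\kappa$ come first. Say there are $N_1(\theta)$ and $N_2(\theta)$ of them. By Doob's $L^2$ inequality, they contribute at most $\sqrt{N_1}$ and $\sqrt{N_2}$ in expectation.

The remaining indices in a given direction contribute at most the maximum of the partial sums $V_j$ of $\pm\xi_i-\kappa$, starting from $V_0=0$. Hoeffding's lemma makes $e^{8\kappa V_j}$ a supermartingale. Thus $\Pr[\max_jV_j\ge v]\le e^{-8\kappa v}$ and $\mathbb E\max_jV_j\le1/(8\kappa)$.

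Since $\int_0^1(N_1+N_2)\,d\theta\le2\kappa k$, Jensen's inequality gives $\mathbb E\langle\xi,\hat y\rangle\le4\sqrt{\kappa k}+1/(2\kappa)$. Take $\kappa=k^{-1/3}/4$. ■

**Proof:**[Observation 2] Let $\ell(v)=\frac1m\mathbb E\|y-\hat y\|^2$ for the fit along $v$, and let $\sigma^2=\frac1m\mathbb E\|y-f\|^2$. Then $\ell(w)\le\sigma^2$, since $f$ is a feasible fit along $w$. Expanding the square and using Lemma 1, the error of $v$ is
$$\ell(v)-\sigma^2+\tfrac2m\mathbb E\langle y-f,\hat y\rangle\le\ell(v)-\ell(w)+8m^{-2/3}.$$
The mean squared residual on a batch lies in $[0,1]$ and depends on $v$ only through the signs of $v\cdot(x_i-x_j)$. On $T$ batches there are $(mT)^{O(n)}$ such sign patterns. Symmetrization and a union bound show that the empirical minimizer has expected excess loss $O(\sqrt{n\log(mT)/T})$. ■

### 2.1 Smoothing analysis

Fix a round, and condition on the past and on the adversary's choice. Let $w^*=Gw$ and $z_i^*=w^*\cdot x_i$. The assumptions on $u_t$ give
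$$(z_i^*-z_j^*)(f_i-f_j)\ge(f_i-f_j)^2.\tag{1}$$

Consider any $k$ of the points, in sorted order, and any stiffnesses $q$. Write $\nabla_is=s_{i+1}-s_i$ and $a_i=q_i/\nabla_iz$. Let $A$ be the symmetric matrix with $s^\top As=\sum_ia_i(\nabla_is)^2$. Then $\mathrm{SMOOTH}(z,y,q)=Sy$ with $S=(I+A)^{-1}$. Since $A$ is a graph Laplacian, $S$ is symmetric, has nonnegative entries, and has rows summing to 1.

For $s=Sf\in[0,1]^k$ we have $f-s=As$. Define
$$\mathcal E=s^\top As,\qquad \mathcal D=f^\top(I-S)f=\|f-s\|^2+\mathcal E .$$

Ties need no separate treatment. The formula $S=I-\nabla^\top\big(\mathrm{diag}(\nabla_iz/q_i)+\nabla\nabla^\top\big)^{-1}\nabla$ remains valid at ties and is continuous in $z$. We define $\mathcal E=\mathcal D-\|f-s\|^2$ there. The calculations below assume distinct scores and extend to ties by continuity.

**Lemma 2** *For fixed $q$, the vector $g=\sum_i(y-Sy)_i\,x_i$ satisfies*
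$$\mathbb E[g]\cdot(w^*-w^t)\ge\mathcal D-\sum_iq_i\nabla_is,\qquad \mathbb E\|g\|^2\le k(\mathcal D+1).$$

**Proof:** By (1),
$$\mathbb E[g]\cdot w^*=\sum_{i<j}S_{ij}(z_i^*-z_j^*)(f_i-f_j)\ge\sum_{i<j}S_{ij}(f_i-f_j)^2=\mathcal D.$$
On the other hand, the score gaps cancel in $\mathbb E[g]\cdot w^t=z^\top As=\sum_iq_i\nabla_is$.

Next, $\|\mathbb Eg\|^2\le\|f-s\|_1^2\le k\mathcal D$. The difference $g-\mathbb Eg$ is the sum of the independent centered vectors $(y_j-f_j)(x_j-\sum_iS_{ij}x_i)$. Each has mean square at most $\frac14\cdot2^2=1$. ■

The stiffnesses in $g_1$ depend on the odd labels. The next lemma shows that this creates little correlation with their noise, however the scores are spaced.

**Lemma 3** *Let $y'\in\{0,1\}^k$ have independent entries, and let $\xi=y'-\mathbb Ey'$. Suppose $q$ is a function of $y'$ with $q_i\ge\mu\ge1$, and flipping one entry of $y'$ changes each $q_i$ by at most 1. For fixed $z$ and $f$, the vector $s=Sf$ satisfies*
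$$|\mathbb E\langle\xi,s\rangle|\le\frac34\,\mathbb E[\mathcal E]+\frac k{3\mu^2}.$$

**Proof:** A superscript $(j)$ denotes the result of flipping $y'_j$. Conditioning on the other entries gives
$$|\mathbb E[\xi_js_j]|\le\tfrac14\,\mathbb E|s_j^{(j)}-s_j|.\tag{2}$$

Now fix $y'$. Let $c^{(j)}$ be column $j$ of $S^{(j)}$, which is a probability vector. Put $J_{ij}=a_i^{(j)}|\nabla_ic^{(j)}|$. We have $s^{(j)}-s=S^{(j)}(A-A^{(j)})s$ and $|a_i-a_i^{(j)}|\le a_i^{(j)}/\mu$. Therefore
$$|s_j^{(j)}-s_j|\le\frac1\mu\sum_iJ_{ij}|\nabla_is|.\tag{3}$$

Summing the coordinates of $(I+A^{(j)})c^{(j)}=e_j$ on the side of $i$ away from $j$ gives
$$a_i^{(j)}\nabla_ic^{(j)}=\sum_{l\le i}c_l^{(j)}\quad(i<j),\qquad a_i^{(j)}\nabla_ic^{(j)}=-\sum_{l>i}c_l^{(j)}\quad(i\ge j).$$
So $J_{ij}\le1$, and $c^{(j)}$ is nondecreasing up to position $j$ and nonincreasing afterwards. Let $d_{ij}=j-i$ for $i<j$ and $d_{ij}=i-j+1$ for $i\ge j$. Summation by parts on each side of $j$ gives
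$$\sum_id_{ij}|\nabla_ic^{(j)}|\le2.$$

Any numbers $b_1,b_2,\ldots\in[0,1]$ satisfy $(\sum_db_d)^2\le2\sum_db_d\sum_{d'\le d}b_{d'}\le2\sum_dd\,b_d$. Applying this on each side of $i$ gives $(\sum_jJ_{ij})^2\le4\sum_jd_{ij}J_{ij}$. Since $a_i^{(j)}\le2a_i$,
$$\sum_i\frac1{a_i}\Big(\sum_jJ_{ij}\Big)^2\le8\sum_j\sum_id_{ij}|\nabla_ic^{(j)}|\le16k.$$
Summing (3) over $j$ and applying Cauchy–Schwarz yields $\sum_j|s_j^{(j)}-s_j|\le4\sqrt{k\mathcal E}/\mu$. The lemma follows from (2) and $\sqrt{k\mathcal E}/\mu\le\frac34\mathcal E+k/(3\mu^2)$. ■

### 2.2 Panel analysis

Now let $k=\lfloor m/2\rfloor$, and let $f'$ and $f''$ be the means of $y'$ and $y''$. Write $\mathcal D_0$ and $\mathcal D_1$ for the values of $\mathcal D$ in the two smoothers. The first is deterministic and the second depends on $y'$. There is one lemma for each update.

**Lemma 4** *We have*
$$\mathbb E[g_0]\cdot(w^*-w^t)\ge\mathcal D_0-\sqrt G,\qquad \|f'-f''\|^2\le4\mathcal D_0+\tfrac12\sqrt G.$$

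**Proof:** With constant stiffness, the sum in Lemma 2 telescopes to $\sqrt G(s_m-s_1)\le\sqrt G$. This proves the first claim. For the second, use $|\nabla_is|\le1$ and $2|\nabla_is|\le4a_i(\nabla_is)^2+1/(4a_i)$ to get
$$\|f'-f''\|^2\le4\|f-s\|^2+2\sum_i|\nabla_is|\le4\mathcal D_0+\frac{z_m-z_1}{4\sqrt G}.$$
Finally, $z_m-z_1\le2G$. ■

A constant stiffness $\lambda$ would cost $\lambda$ in the first inequality and $G/(2\lambda)$ in the second. Balancing the two is the source of $\sqrt G$.

**Lemma 5** *We have*
$$\mathbb E[g_1]\cdot(w^*-w^t)\ge\tfrac14\mathbb E\mathcal D_1+\tfrac12\mathbb E\|f'-\hat y'\|^2-\tfrac32\|f'-f''\|^2-6m^{1/3}.$$

**Proof:** Let $s=\mathrm{SMOOTH}(z'',f'',q)$ and $\xi=y'-f'$. The even labels are independent of the odd ones, so Lemma 2 applies given $y'$. By Observation 3 and summation by parts,
$$\sum_iq_i\nabla_is=m^{1/3}(s_k-s_1)-\langle y'-\hat y',s\rangle\le m^{1/3}-\langle y'-\hat y',s-\hat y'\rangle.$$
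Hence
$$\mathbb E[g_1\mid y']\cdot(w^*-w^t)\ge\mathcal D_1-m^{1/3}+\langle\xi,s\rangle-\langle\xi,\hat y'\rangle+\langle f'-\hat y',s-\hat y'\rangle .$$

We bound the three inner products in turn. Lemma 3 with $\mu=m^{1/3}$ gives $\mathbb E\langle\xi,s\rangle\ge-\frac34\mathbb E[\mathcal E]-\frac16m^{1/3}$. Lemma 1 gives $\mathbb E\langle\xi,\hat y'\rangle\le4m^{1/3}$. The third is at least
$$\tfrac12\|f'-\hat y'\|^2-\tfrac12\|f'-s\|^2\ge\tfrac12\|f'-\hat y'\|^2-\tfrac32\|f'-f''\|^2-\tfrac34\|f''-s\|^2.$$
Add these bounds and use $\mathcal D_1=\|f''-s\|^2+\mathcal E$. ■

**Proof:**[Theorem 1] Let $\Psi=\mathcal D_0+\frac12\mathbb E\|f'-\hat y'\|^2$. We show that $\Psi$ controls both the progress and the error.

For $g=8g_0+g_1$, Lemmas 4 and 5 give
$$\mathbb E[g]\cdot(w^*-w^t)\ge\Psi+\mathcal D_0+\tfrac14\mathbb E\mathcal D_1-9\sqrt G-6m^{1/3}.$$
Lemma 2 gives $\mathbb E\|g\|^2\le128m(\mathcal D_0+1)+m(\mathbb E\mathcal D_1+1)$. Projection onto $G\,\mathbb B_n$ cannot increase the distance to $w^*$. Therefore
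$$\begin{aligned}\|w^t-w^*\|^2-\mathbb E\|w^{t+1}-w^*\|^2&\ge\frac1{32m}\Big(\mathbb E[g]\cdot(w^*-w^t)-\frac{\mathbb E\|g\|^2}{128m}\Big)\\&\ge\frac{\Psi-9\sqrt G-8m^{1/3}}{32m}.\end{aligned}\tag{4}$$

To bound the error, form a nondecreasing vector $v\in\mathbb R^m$ by repeating each entry of $\hat y'$ twice, appending a 1 if $m$ is odd. Then
$$\|f-v\|^2\le3\|f'-\hat y'\|^2+2\|f'-f''\|^2+1.$$
Let $P$ be the orthogonal projection that averages over tied scores, so that $Pv\in M_z$. The smoothed vector $Sf$ in the definition of $\mathcal D_0$ is constant on ties, so $\|f-Pf\|^2\le\mathcal D_0$. By Pythagoras and Lemma 4,
$$\mathrm{dist}(f,M_z)^2\le\|f-Pf\|^2+\|f-v\|^2\le9\mathcal D_0+3\|f'-\hat y'\|^2+\sqrt G+1.$$
Taking expectations and applying Lemma 1,
$$m\,\mathbb E\hat\varepsilon^t\le9\Psi+\sqrt G+9m^{1/3}.\tag{5}$$

Now remove the conditioning and sum (4) over $t$. Since $\|w^1-w^*\|\le G$, the expected sum of the $\Psi$'s is at most $32mG^2+T(9\sqrt G+8m^{1/3})$. Substituting this in (5) proves the theorem. ■

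### 2.3 The barrier at $\sqrt G$

The idea is to mix noiseless batches with noisy ones that have the same distribution of labels.

**Proof:**[Theorem 2] Let $K=\min(m,\lfloor\sqrt G/4\rfloor)$ and $\beta=1/(4K)$. For $i\le K$ let $p_i=\frac14+\frac i{2K}$, and draw independent bits $\sigma_i$ with means $p_i$. A fair coin selects one of two kinds of batch:

- *Sharp:* $f_i=z_i^*=\sigma_i$.
- *Noisy:* $f_i=p_i+\beta(\sigma_i-p_i)$ and $z_i^*=5Ki-(\sigma_i-p_i)/\beta$.

For $i>K$ take $x_i=0$ and $f_i=z_i^*=0$.

In a noisy batch, $f_{i+1}-f_i\ge\beta(1-2\beta)>0$ for $i<K$. Also, the sequence $0,z_1^*,\dots,z_K^*$ increases in steps of at least 1 and ends at or below $8K^2$. So in both kinds of batch, $f_i$ is a nondecreasing 1-Lipschitz function of $z_i^*$.

In both kinds, the labels $y_1,\dots,y_K$ are independent with means $p_i$. They are therefore independent of the coin. In a noisy batch, $y_i$ can be generated by copying $\sigma_i$ with probability $\beta$ and resampling otherwise. Thus $\mathbb E[\sigma_i-p_i\mid y,\text{noisy}]=\beta(y_i-p_i)$, and
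$$\mathbb E[z_i^*\mid y]=\tfrac12y_i+\tfrac12(5Ki-y_i+p_i)=:c_i$$
does not depend on $y$.

Set $x_i=\frac{\sqrt2}G(c_i,\ z_i^*-c_i)$ and $w=(1,1)/\sqrt2$. Then $\|x_i\|\le16K^2/G\le1$ and $Gw\cdot x_i=z_i^*$. This is a panel distribution satisfying (a).

The first coordinates are constants, and given $y$ the two kinds are equally likely. For $i\le K$, a sharp batch has $f_i\in\{0,1\}$ and a noisy batch has $f_i\in[\frac3{16},\frac{13}{16}]$. So each of these $K$ points contributes expected squared error at least $(3/32)^2$. Since $K\ge\min(m,\sqrt G/8)$, (b) follows. ■

## 3 Kernelization

Every $w^t$ is a linear combination of earlier examples. The algorithm needs only the scores $w^t\cdot x_i$ and, for the projection, the norm $\|w^t\|$. Both can be computed from inner products. Theorem 1 does not involve $n$, so its error bound holds for any kernel bounded by 1 on the diagonal, with $w$ in the unit ball of the associated Hilbert space.

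## 4 Conclusions and future work

A direction can be learned efficiently even when every batch has its own mean function. With enough batches of size $m\ge G^{3/2}$, not knowing the direction costs only a constant factor. Batches of size $O(\sqrt G)$ suffice for constant accuracy.

We have shown the exponent $1/2$ to be optimal only for the methods covered by Theorem 2. The exponent $\delta$ in Theorem 3 shrinks as $C$ grows, and we do not know whether a larger polynomial running time can buy smaller batches. Theorems 2 and 3 also use batches whose points are not identically distributed. Finding the threshold when each batch is an i.i.d. sample from its own distribution remains open, as does removing the need to know $G$.

## A Proof of Theorem 3

We mix batches labeled by hidden parities with batches labeled by fair coins. Realizing the parities with a margin leaves a small low-degree trace. A third kind of batch cancels this trace exactly.

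**Parameters.** Fix an integer $R\ge40C\log_2(2eR)$ and let $\delta=1/(256R\ln(2eR))$. Let $d$ be the largest even integer with $(2eR)^{2d}\le G$. Set
$$N=Rd,\quad B=(2eR)^d,\quad \eta=e^{-d/(16R)},\quad L=(2N)^{2\sqrt N+2},\quad Q=2^{N/10}.$$
For large $G$ we have $B^2\le G\le B^4$, so $Q\ge G^C$ and $m\le\eta^{-1/4}$. Since $L=e^{o(d)}$, for large $G$ we also have
$$16m^3L\eta\le1,\qquad 2\sqrt N+2\le d\le N/2.\tag{6}$$

**Functions on the cube.** For $\zeta\in\{\pm1\}^N$, let $\Sigma$ be the sum of its coordinates and $\chi$ their product. Call $\zeta$ *typical* if $|\Sigma|\le d$. Call a function *high* if its Fourier coefficients of degree below $N/2$ vanish. The product of $\chi$ with a polynomial of degree at most $N/2$ is high. We need three constructions.

(i) Put $j=(\Sigma+d)/2$ and $\psi=\pm\sum_{l=0}^d(-2)^l\binom jl$. For $0\le j\le d$ the sum is $(-1)^j$. So, with the right sign, $\psi=\chi$ on typical inputs. This polynomial has degree at most $d$. On the whole cube $|\binom jl|\le\binom Nl$, so $|\psi|\le B$.

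(ii) Let $\omega(\zeta)$ be the probability that a random set of $N/2$ coordinates has its sum in $[-d/4,d/4]$. It has degree at most $N/2$, so $\omega\chi$ is high. Hoeffding's inequality, with and without replacement [11], gives $\mathbb E\omega\ge1-2\eta$ and gives $\omega\le\eta$ on atypical inputs. Write $\omega=\alpha+\rho$, with $\alpha$ supported on typical inputs and $\rho$ on atypical ones. Then
$$0\le\rho\le\eta,\qquad\mathbb E\alpha\ge1-3\eta,\qquad|\mathbb E[\alpha\chi]|=|\mathbb E[\rho\chi]|\le\eta.\tag{7}$$

(iii) Let $H=\{\chi=1,\ |\Sigma|\le2\sqrt N\}$. By Chebyshev's inequality, $\frac14\le\Pr[H]\le\frac12$. Let $\varphi=\prod_l(\Sigma-l)^2$, where $l$ ranges over the at most $\sqrt N+1$ values that $\Sigma$ takes on $H$. Then $\varphi$ has degree at most $d$, vanishes on $H$, and lies in $[1,L]$ elsewhere. Put
$$\theta=\tfrac14\big(1-\chi+\chi\varphi/L\big).$$
Then $\theta=0$ on $H$, $\frac1{4L}\le\theta\le\frac12$ off $H$, and $\theta-\frac14$ is high.

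**Cancellation.** We use signs $b_i=2y_i-1$ and biases $c_i=2f_i-1$, and write $b_I=\prod_{i\in I}b_i$. Given $c$, the labels have density $\prod_i(1+b_ic_i)$ with respect to the uniform distribution. Let $\mathcal C=\{c:-1\le c_1\le\dots\le c_m\le1\}$.

**Lemma 6** *For each nonempty $I\subseteq\{1,\dots,m\}$ there is a signed measure $\nu_I$ on $\mathcal C$, of total mass 0 and total variation at most $(2m^2)^{|I|}$, with $\int\prod_i(1+b_ic_i)\,d\nu_I(c)=b_I$ for all $b$.*

**Proof:** Let $p$ be multilinear with $|p|\le1$ on $\mathcal C$. For $1\le j\le m+1$, let $v_j\in\mathcal C$ equal $-1$ before position $j$ and $+1$ from there on. Markov's polynomial inequality says that a polynomial of degree at most $m$ bounded by 1 on $[0,1]$ has derivative bounded by $2m^2$ there. Apply it on the segments from any $c\in\mathcal C$ to $v_j$ and to $v_{j+1}$. Since $v_j-v_{j+1}=2e_j$, we get $|\partial_jp|\le2m^2$ throughout $\mathcal C$.

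Iterating and evaluating at $0$, the coefficient of $\prod_{i\in I}c_i$ in $p$ has magnitude at most $(2m^2)^{|I|}$. By the Hahn–Banach and Riesz theorems, taking this coefficient is integration against a measure of at most that total variation. Apply this to $p=1$ and to $p=\prod_i(1+b_ic_i)$. ■

By (6), the measure $4L\sum_{I\ne\emptyset}\eta^{|I|}|\nu_I|$ has mass at most $4L((1+2m^2\eta)^m-1)\le1$. Let $\nu$ be a probability measure on $\mathcal C$ that dominates it. Let $\pi(b)$ be the label density when $c\sim\nu$, and let $\nu_\emptyset$ be the point mass at $0$.

**The distribution.** Draw $\zeta_0,\dots,\zeta_m$ independently and uniformly. Write $\chi_i=\chi(\zeta_i)$, and similarly for the other functions. Define
$$W(b)=\prod_{i=1}^m(\alpha_i+b_i\alpha_i\chi_i),\qquad U(b)=\prod_{i=1}^m(\alpha_i-b_i\rho_i\chi_i)=\sum_IU_Ib_I.$$
Note that $|U_I|\le\eta^{|I|}$. Choose the biases as follows.

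- If $\zeta_0\in H$, then with probability $U_\emptyset=\prod_i\alpha_i$ the batch is *sharp*, with $c_i=\chi_i$. Otherwise $c=0$.
- If $\zeta_0\notin H$, draw $c$ from
$$(1-\theta_0)\nu_\emptyset+\Big(\theta_0\nu+\chi_0\sum_{I\ne\emptyset}U_I\nu_I\Big).$$
The measure in parentheses is nonnegative because $\theta_0\ge1/(4L)$, and the total mass is 1.

Let $z_i^*=\psi_i+3Bi\,\varphi_0$. In a sharp batch, $\zeta_1,\dots,\zeta_m$ are typical and $f_i=(1+z_i^*)/2$. If $\zeta_0\notin H$, then $z_{i+1}^*-z_i^*\ge1$ and $f$ is nondecreasing. In the remaining case $f$ is constant. So $f_i$ is always a nondecreasing 1-Lipschitz function of $z_i^*$.

Next we hide the strings $\zeta_l$. Draw uniform arrays $X_0,\dots,X_m\in\{\pm1\}^{N\times2}$. For each row of each array, a *key* selects one of the two entries and a sign. Their product is the corresponding coordinate of $\zeta_l$. Let $\Phi(X_l)$ list the multilinear monomials of degree at most $d$ in the entries of $X_l$. There are at most $B$ of them. Set
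$$x_i=\frac1{\sqrt{2B}}\Big(\frac im\Phi(X_0),0,\dots,0,\Phi(X_i),0,\dots,0\Big),$$
with $\Phi(X_i)$ in block $i$. Then $\|x_i\|\le1$ and $n\le(m+1)B\le G$.

Expanding $\psi$ and $\varphi$ in monomials gives a vector $w^*$, depending only on the key, with $w^*\cdot x_i=z_i^*$ for all $i$. By Parseval's identity and (6),
$$\|w^*\|^2\le2B(9B^2m^2L^2+mB^2)\le\eta^{-2}B^3\le B^4\le G^2.$$
So every key defines a panel distribution, with direction $w^*/G$.

Let the *reference distribution* have the same points and independently drawn labels, with joint density $p_0=1+\frac14(\pi-1)$. It does not depend on the key.

**Lemma 7** *For a fixed query $h$ and a uniformly random key, the expected absolute difference between the true and reference means of $h$ is at most $2(m+2)2^{-N/4}$.*

**Proof:** Given $\zeta_0,\dots,\zeta_m$, the label density $p$ equals $1-U_\emptyset+W$ if $\zeta_0\in H$. Otherwise, by Lemma 6, it equals $1+\theta_0(\pi-1)+\chi_0(U-U_\emptyset)$. Since $\theta=0$ and $\chi=1$ on $H$, in both cases
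$$p-p_0=\big(\theta_0-\tfrac14\big)(\pi-1)+\chi_0(U-U_\emptyset)+\mathbf 1[\zeta_0\in H]\,(W-U).$$

The $i$th factors of $W$ and $U$ differ by $b_i\omega_i\chi_i$. Every factor has mean absolute value at most 1 over a uniform $b_i$. Telescoping $W-U$ therefore writes $p-p_0$ as a sum of $m+2$ terms $\gamma(\zeta_l)\,r$. In each term, $\gamma$ is high with $|\gamma|\le1$, while $r$ does not involve $\zeta_l$ and satisfies $\mathbb E_b|r|\le2$ for uniform $b$.

Take one term and fix the key outside block $l$. Averaging $hr$ over $b$ and the other arrays gives a function $\bar h(X_l)$ with $|\bar h|\le2$. The term contributes $\mathbb E[\gamma(\zeta_l)\bar h(X_l)]$.

By Cauchy–Schwarz, the square of this contribution is at most the sum of the squared Fourier coefficients of $\bar h$ over sets of at least $N/2$ entries, all selected by the key. Any given set of that size is selected with probability at most $2^{-N/2}$. So the contribution has mean square at most $4\cdot2^{-N/2}$. Taking square roots and summing over the terms proves the lemma. ■

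**Proof:**[Theorem 3] Run the algorithm with the reference means as answers. Its queries and its output rule $F$ are then independent of the key. By Lemma 7 and a union bound, the probability over a random key that some answer is off by more than $1/Q$ is at most
$$2(m+2)Q^22^{-N/4}=2(m+2)2^{-N/20}=o(1).$$

Now average the error of $F$ over the key. The random signs make the points of a new batch independent of $(\zeta_0,\dots,\zeta_m)$, and hence of $(f,y)$.

For every $b$, the event that the labels are $b$, $\zeta_0\notin H$ and $f\equiv\frac12$ has density at least $\frac12\cdot\frac12$. By (7), the event that the labels are $b$ and the batch is sharp has density at least $\frac14(1-4\eta)^m\ge\frac18$. In a sharp batch $f=y$. Every number $a$ satisfies $(a-y_i)^2+(a-\frac12)^2\ge\frac18$. So the average error of $F$ is at least $1/64$.

We may assume that predictions lie in $[0,1]$, so that errors are at most 1. Let the oracle give reference answers whenever they are valid. The algorithm's expected error, averaged over keys, is then at least $1/64-o(1)\ge1/100$. Some key attains this bound. ■
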